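# THE PRICE OF CONTRACTIVE SOLUTION MAPPINGS AT FINITE RESOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider variational inequalities whose cost mapping is strongly monotone and Lipschitz continuous, with condition number $\kappa$. We study solution mappings that halve the distance to the solution and are Lipschitz continuous, with a fixed constant, up to an additive error of $\delta$ times that distance. In infinite-dimensional Hilbert space, for large $\kappa$ and $0\le\delta\le\kappa^{-C}$, we prove that a deterministic mapping of this kind costs $\kappa\min\{\kappa,\log(1/\delta)\}$ evaluations, up to a factor $O(\log\kappa)$. Within this factor, nothing beats the better of iterating the classical projection contraction and solving the problem to accuracy $\delta$. The lower bound needs no linear span, continuity or invariance assumption. For randomized schemes we prove a lower bound of order $\kappa\min\{\kappa,\sqrt{\log(1/\delta)/\log\kappa}\}$. In $\mathbb R^d$, by contrast, $O(\kappa\log(2\kappa d))$ evaluations give a randomized contraction in mean with no additive error.

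**Keywords.** Contraction; Oracle complexity; Reproducibility; Solution mapping; Variational inequalities.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 68Q17, 90C60.

## 1. Introduction

Throughout, $\mathscr H$ is a separable real Hilbert space and $Q\subset\mathscr H$ is a nonempty closed convex set. For a cost mapping $A:\mathscr H\to\mathscr H$, Problem VI$(Q,A)$ reads:

$$\text{find }x^*\in Q\text{ with }\langle A(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in Q.$$

We write $\mathcal M(\mu,L)$ for the class of $\mu$-strongly monotone, $L$-Lipschitz mappings and put $\kappa=L/\mu$. In this class the solution $x^*$ exists and is unique.

Many methods iterate a *solution mapping*, that is, a mapping with fixed point $x^*$. The projection method of Zarantonello [14] and Lions and Stampacchia [9] uses

$$S(x)=P_Q\big(x-\mu L^{-2}A(x)\big).$$

This is a contraction with constant $\sqrt{1-\kappa^{-2}}$, so $O(\kappa^2)$ steps halve the distance between any two points. The extragradient method of Korpelevich [8] and the forward-backward-forward method of Tseng [12] halve the distance to $x^*$ in $O(\kappa)$ steps, which is the optimal order (compare [10]). Censor, Gibali and Reich [4] replaced one projection onto $Q$ by a projection onto a half-space. Recently, Trang, Thanh, Thach and Anh [11] built solution mappings from linearized constraints alone.

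The paper [11] distinguishes *contractive* mappings from *partially contractive* ones, which are only compared with the fixed point. Its estimates are of the second kind. The first kind is what Banach's principle requires, and it controls the effect of a perturbed starting point. We ask how much more it costs. For $\Lambda\ge\frac12$ and $\delta\in[0,1]$, consider the requirements

$$\|T(x)-x^*\|\le\tfrac12\|x-x^*\|,\qquad \|T(x)-T(x')\|\le\Lambda\|x-x'\|+\delta\|x-x^*\|.\tag{1.1}$$

For $\delta=1$ the second follows from the first, so (1.1) is partial contractivity. For $\delta=0$ and $\Lambda=\frac12$ it is contractivity. We call $\delta$ the *resolution*. There are two evident ways to obtain (1.1): iterate $S$, or solve the problem to relative accuracy $\delta/2$.

Related questions have been studied in optimization. Attia and Koren [2] showed that Nesterov's method can amplify an initial perturbation exponentially. Chen, Jin and Yu [5] studied trade-offs between speed and statistical stability. Ahn et al. [1] conjectured that, in convex minimization, optimal reproducibility under an initial error $\delta$ excludes acceleration. Zhang, Yang, Karbasi and He [15] disproved this and also treated convex-concave problems. They solve a regularized problem to an accuracy comparable with $\delta$, at the price of a factor $\log(1/\delta)$. We know of no earlier lower bound that gives a rate of growth in $1/\delta$.

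We prove three results. In the first two, $\Lambda$ is fixed, $\mathscr H$ is infinite-dimensional, $Q=\mathscr H$, $\kappa\ge C$ and $\delta\le\kappa^{-C}$.

*First*, the least number $q$ of evaluations with which a deterministic scheme can guarantee (1.1) satisfies

$$c\,\kappa\min\Big\{\kappa,\frac{\log(1/\delta)}{\log\kappa}\Big\}\le q\le C\kappa\min\{\kappa,\log(1/\delta)\}.$$

So the better of the two evident constructions is optimal up to $O(\log\kappa)$, uniformly in $\delta$ (Theorems 2.1 and 4.1).

*Second*, a randomized scheme that satisfies (1.1) in mean needs $c\kappa\min\{\kappa,\sqrt{\log(1/\delta)/\log\kappa}\}$ evaluations (Theorem 4.1).

*Third*, in $\mathbb R^d$, for every $Q$, a randomized scheme attains $\Lambda=\frac12$ and $\delta=0$ in mean with $O(\kappa\log(2\kappa d))$ evaluations (Theorem 2.2).

Several ingredients are borrowed. Zero-respecting sequences and random rotations are standard in lower bounds [3, 13], and shift chains are the usual hard instances for fixed point iterations [10]. Guille-Escuret et al. [6] showed that acceleration is impossible when strong monotonicity and the Lipschitz bound hold only relative to the solution. We exploit a similar effect for the difference of two runs. Rounding with shared randomness comes from the literature on replicability [7]. The main new ingredient is a cost mapping with many scales, in which each evaluation can be charged to a single scale.

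Section 2 gives the definitions and the upper bounds. Section 3 constructs the multiscale mapping. Section 4 derives the lower bounds.

## 2. Stable Solution Mappings

We write $P_Y$ for the metric projection onto a closed convex set $Y$, and $P_r$ for the projection onto the ball of radius $r$ about $0$. We put $t_+=\max\{t,0\}$ and $\log(1/0)=\infty$.

**Definition 2.1.** A *scheme with $q$ evaluations* consists of a random seed $\xi$ and Borel maps $\phi_1,\dots,\phi_{q+1}$. From a starting point $x$ it computes

$$y^t=\phi_t\big(\xi,x,A(y^1),\dots,A(y^{t-1})\big),\qquad 1\le t\le q+1,$$

and returns $T(x)=y^{q+1}$. It is *deterministic* if it ignores $\xi$. It is *$(\Lambda,\delta)$-stable* if, for all $A\in\mathcal M(\mu,L)$ and $x,x'\in\mathscr H$,

- $(S_1)$ $\ \mathbb E\|T(x)-x^*\|\le\frac12\|x-x^*\|$;
- $(S_2)$ $\ \mathbb E\|T(x)-T(x')\|\le\Lambda\|x-x'\|+\delta\|x-x^*\|$, where both runs use the same seed.

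The maps $\phi_t$ may depend on $Q,\mu,L,\Lambda,\delta$. Thus projections onto $Q$ and linearizations of its constraints are free.

**Lemma 2.1.** *Let $A\in\mathcal M(\mu,L)$. For $x\in\mathscr H$ put*

$$y=P_Q\Big(x-\frac{A(x)}{2L}\Big),\qquad T_0(x)=y-\frac{A(y)-A(x)}{2L},\qquad r(x)=\|x-y\|.$$

*Then $r$ is $3$-Lipschitz, $r(x^*)=0$, and*

$$\|x-x^*\|\le3\kappa\,r(x),\qquad \|T_0(x)-x^*\|^2\le\Big(1-\frac3{8\kappa}\Big)\|x-x^*\|^2.$$

*Proof.* These facts are classical, and $T_0$ is Tseng's mapping [12]. The first two are immediate. The projection gives

$$\big\langle x-y-\tfrac1{2L}A(x),\,y-x^*\big\rangle\ge0.$$

Add $\frac1{2L}\langle A(x^*),y-x^*\rangle\ge0$ and write $y-x^*=(x-x^*)-(x-y)$. This yields $\frac1{2\kappa}\|x-x^*\|^2\le\frac32r(x)\|x-x^*\|$.

Using instead $\langle A(y),y-x^*\rangle\ge\mu\|y-x^*\|^2$, we get $\langle x-T_0(x),y-x^*\rangle\ge\frac1{2\kappa}\|y-x^*\|^2$. Since $\|T_0(x)-y\|\le\frac12\|x-y\|$, it follows that

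$$\|T_0(x)-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-y\|^2-\tfrac1\kappa\|y-x^*\|^2.$$

This implies the last claim. □

**Lemma 2.2.** *Let $A_0,A_1\in\mathcal M(a,b)$, let $d$ be the distance to a closed affine subspace, and let $r,\eta>0$. Suppose that $\|A_0-A_1\|\le Md$ wherever $d\ge r$, and that $M\eta<a$. Put*

$$\chi=\min\{1,(1-\eta\log(d/r))_+\}.$$

*Then $\chi A_0+(1-\chi)A_1\in\mathcal M(a-M\eta,b+M\eta)$. It equals $A_0$ where $d\le r$ and $A_1$ where $d\ge re^{1/\eta}$.*

*Proof.* Along a line of unit speed the mapping is locally Lipschitz. Almost everywhere its derivative is $\chi A_0'+(1-\chi)A_1'+\chi'(A_0-A_1)$. The last term has norm at most $M\eta$, because $|\chi'|\le\eta/d$ and $\chi'=0$ where $d<r$. Integrate. □

We call this operation *gluing $A_0$ into $A_1$*.

**Theorem 2.1.** *For every $Q$ and $\delta\in[0,1]$ there is a deterministic $(\frac12,\delta)$-stable scheme with $O(\kappa\min\{\kappa,\log(2/\delta)\})$ evaluations.*

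*Proof.* The power $S^n$ with $n=\lceil2\kappa^2\log2\rceil$ is $(\frac12,0)$-stable. For $\delta>0$, Lemma 2.1 gives a power $T=T_0^n$ with $n=O(\kappa\log(2/\delta))$ and $\|T(x)-x^*\|\le\frac\delta2\|x-x^*\|$. Then

$$\|T(x)-T(x')\|\le\tfrac\delta2\|x-x'\|+\delta\|x-x^*\|.\qquad\square$$

**Theorem 2.2.** *Let $\mathscr H=\mathbb R^d$. For every $Q$ there is a randomized $(\frac12,0)$-stable scheme with $O(\kappa\log(2\kappa d))$ evaluations.*

*Proof.* Let $\xi_0\in[0,1)$ and $\xi_1\in[0,1)^d$ be independent and uniform. If $r(x)=0$, return $x$. Otherwise put

$$s(x)=\exp\big(\lceil\log r(x)+\xi_0\rceil-\xi_0\big),\qquad b(x)=s(x)\big(\lfloor x/s(x)+\xi_1\rfloor-\xi_1\big),$$

and return $T(x)=T_0^n(b(x))$. Since $r\le s\le3r$, we have $\|b(x)-x^*\|\le10\sqrt d\,\|x-x^*\|$. With $\varepsilon=1/(50\kappa\sqrt d)$, some $n=O(\kappa\log(2\kappa d))$ therefore ensures $\|T(x)-x^*\|\le\varepsilon\|x-x^*\|$. This proves $(S_1)$, and also $(S_2)$ when one of the points is $x^*$.

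Now let $0<r(x)\le r(x')$ and $D=\|x-x'\|$. The two scales differ with probability at most $\log(r(x')/r(x))\le3D/r(x)$. Given equal scales, $b(x)\ne b(x')$ has probability at most $\sqrt d\,D/r(x)$. The outputs coincide when $b(x)=b(x')$, and they always differ by at most $\varepsilon(6\kappa r(x)+D)$. Hence

$$\mathbb E\|T(x)-T(x')\|\le\varepsilon(24\kappa\sqrt d+1)D\le D/2.\qquad\square$$

## 3. A Multiscale Cost Mapping

Strong monotonicity imposes an inequality between the difference of two nearby queries and the difference of their answers. The mapping below consists of blocks, each of which can supply this inequality in a cheap or an expensive way. The blocks lie on $K$ levels, and a query can force the expensive way on only one level.

Fix integers $q,K\ge1$, a number $\Gamma\ge1$, and numbers $\lambda,\sigma,\theta$ with

$$0<\theta\le\sigma\le1,\qquad\beta:=\sigma\theta=8\Gamma^2\lambda.\tag{3.1}$$

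Put

$$m=1+\lambda,\quad\tau=\frac\beta{100qK},\quad B=8qK^3,\quad W=\frac{60qK^2}\tau,\quad\nu=\frac{10^{-4}\lambda}{BW^2}.$$

We use two versions of the construction: the *graded* one, with $B_i=B^i$, and the *flat* one, with $B_i=B$, for $i\ge1$. Define

$$[t]_c=\min\{(t-\tau)_+,c\},\qquad\psi(t)=\min\{(2t/\tau-1)_+,1\}.$$

**Coordinates.** Each level $k=1,\dots,K$ has $K$ blocks, indexed by $l=1,\dots,K$. An *address* of level $k$ is an integer vector $a=(a_j)_{j<k}$ with $0\le a_j\le(q+1)B_{k-j}$. Level $1$ has only the empty address. A block has two real coordinates $\alpha_a,\alpha'_a$ for every address, and $q$ *chain coordinates* $\gamma_1,\dots,\gamma_q$. Let $z^k$ collect the coordinates of level $k$, and let $z=(z^1,\dots,z^K)$.

We define counters $n_k(z)\in[0,q+1]$ and a mapping $N(z)$ recursively in $k$.

**Weights.** In block $(k,l)$, let $\pi$ be the distribution of the address

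$$\big(\lfloor B_{k-j}n_j+s\rfloor\big)_{j<k},\qquad s\text{ uniform on }[(l-1)/K,\,l/K).$$

Each entry jumps at most once as $s$ traverses $[0,1)$. Hence

$$|\operatorname{supp}\pi|\le K,\qquad\sum_{l=1}^K|\operatorname{supp}\pi|\le2K.\tag{3.2}$$

Let $\omega$ be the probability vector proportional to $(\pi_a-\frac1{2K})_+$. The normalizing sum is at least $\frac12$.

**The mapping $N$ on a block.** Put

$$N_{\alpha_a}=(1-\omega_a)[\alpha_a]_{2\theta}+\omega_a\sigma,\qquad N_{\alpha'_a}=(1-\omega_a)[\alpha'_a]_{2\beta}+\omega_a,\qquad b=\sum_a\omega_a[\alpha_a]_{3\sigma}.$$

Let $p$ be the projection of $([\gamma_i]_{16\sigma})_{i\le q}$ onto the set $\{16\sigma\ge p_1\ge\dots\ge p_q\ge0\}$. Let $N_\gamma$ list the $q$ largest of the numbers $p_1,\dots,p_q,b$ in nonincreasing order.

If $\gamma_j=0$ for all $j\ge i$, then $p_j=0$ for all $j\ge i$. In that case $N_\gamma$ is supported on the first $i$ entries. Its $i$-th entry is nonzero only if $b>0$ and either $i=1$ or $\gamma_{i-1}>\tau$.

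**The counter.** The *gate* of a block is

$$g=\max_a\min\{2K\pi_a,\ \psi(\max\{\alpha_a,\alpha'_a\})\}\in[0,1].$$

Let $n_k$ be the maximum of $g\cdot(1+\max_i i\,\psi(\gamma_i))$ over the blocks of level $k$. Note that

$$g=1\quad\text{if }\omega_a>0\text{ and }\max\{\alpha_a,\alpha'_a\}>\tau\text{ for some }a.\tag{3.3}$$

**The cost mapping.** Let $V$ be the Euclidean space of vectors $v=(v_0,v^1,\dots,v^K)$, where $v_0\in\mathbb R$ and $v^k=\nu^kz^k$. Here and below $z$ denotes the normalized coordinates of $v$, and $\nu^k$ is a power of $\nu$. Put

$$\tilde N(v)=\big(v_0+\lambda,\ \nu N^1(z),\dots,\nu^KN^K(z)\big),\qquad G(v)=mv-\tilde N(v).$$

The first component of $G$ is $\lambda(v_0-1)$. Let $e_0\in V$ be the unit vector of the coordinate $v_0$.

**Lemma 3.1.** *We have $G\in\mathcal M(\lambda/2,3)$ and $\|G(e_0)\|\le10^{-4}\lambda$. Moreover, $\tilde N(v)$ does not change when coordinates other than $v_0$, of modulus at most $\nu^K\tau/2$, are replaced by zero.*

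*Proof.* The last claim holds because $[\cdot]_c$ and $\psi$ vanish on $(-\infty,\tau/2]$. At $z=0$, each block of $N$ has norm at most $2$. So $\|G(e_0)\|\le4\sqrt K\nu\le10^{-4}\lambda$.

Let $\Delta$ denote the difference of the values at two points. For fixed $\omega$, the mapping $N$ is nonexpansive on a block. Indeed, projection and sorting are nonexpansive, $|\Delta b|^2\le\sum_a\omega_a|\Delta\alpha_a|^2$, and $(1-\omega_a)^2+\omega_a\le1$. For fixed coordinates, $\|\Delta N\|\le7\|\Delta\omega\|_1\le28\|\Delta\pi\|_1$ on a block.

Put $D_k=\sum_{j<k}B^{k-j}|\Delta n_j|$. Using the same $s$ at both points gives

$$\max_a|\Delta\pi_a|\le\tfrac12\|\Delta\pi\|_1\le KD_k.\tag{3.4}$$

By the choice of $W$,

$$\|\Delta N^k\|\le\|\Delta z^k\|+WD_k,\qquad|\Delta n_k|\le W(\|\Delta z^k\|+D_k).$$

Thus $D_{k+1}=B(D_k+|\Delta n_k|)\le2BW(D_k+\|\Delta z^k\|)$, with $D_1=0$. Consequently,

$$\|\Delta\tilde N^k\|\le\|\Delta v^k\|+W\sum_{j<k}(2BW\nu)^{k-j}\|\Delta v^j\|.$$

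By Young's convolution inequality, $\tilde N$ is Lipschitz with constant at most $1+4BW^2\nu\le1+\lambda/2$. □

A sequence $v(1),\dots,v(q)$ in $V$ is *zero-respecting* if each $v(t)$ is supported on the set of coordinates

$$U_t=\{v_0\}\cup\bigcup_{t'<t}\operatorname{supp}\tilde N(v(t')).$$

Put $U=U_{q+1}$. An address of a block is *active* if $\omega_a(t)>0$ for some $t$. It is *attacked* if $\omega_a(t)>0$ and $\alpha'_a(t)>\tau$ at the same time $t$. A coordinate $\alpha_a$ or $\alpha'_a$ first appears in $\operatorname{supp}\tilde N$ at a time when it is zero, and hence when $\omega_a>0$. So it belongs to $U$ exactly when $a$ is active.

**Lemma 3.2.** *For every zero-respecting sequence there are $q_k\ge0$ with $\sum_kq_k\le q$ such that:*

(i) *each block of level $k$ has at most $q_k$ chain coordinates in $U$;*

(ii) *the blocks of level $k$ together have at most $2Kq$ active addresses;*

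(iii) *in the graded version, they together have at most $2Kq_k$ attacked addresses.*

*Proof.* Part (ii) follows from (3.2). Call the largest $k$ with $n_k(t)>0$ the *depth* of $t$, taking $0$ if there is none. Let $q_k$ be the number of times of depth $k$.

Suppose that $t$ has depth $k'\ge1$. Some block of level $k'$ then has an address with $\pi_a(t)>0$ and with $\alpha_a(t)$ or $\alpha'_a(t)$ nonzero. Hence $\omega_a(t')>0$ for some $t'<t$. The address $a$ has positive probability at both times, so

$$|n_j(t)-n_j(t')|\le2/B_{k'-j}\qquad(j<k').$$

Now fix $k$ and a time $t$ with $n_k(t)\ge1$. Step back in this way for as long as the depth exceeds $k$. There are fewer than $q$ steps, and together they change $n_k$ by at most $2q/B\le\frac14$. So $n_k$ stays positive, and we stop at a time $\hat t$ of depth exactly $k$ with

$$|n_j(t)-n_j(\hat t)|\le2q/B_{k+1-j}\qquad(j\le k).\tag{3.5}$$

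(i) Let $t$ be the first time at which the $i$-th chain coordinate of some block of level $k$ lies in $\operatorname{supp}\tilde N$. At that time $\gamma_j=0$ for $j\ge i$ in all blocks of the level. In the block concerned, $b>0$, and $\gamma_{i-1}>\tau$ if $i>1$. By (3.3), $n_k(t)=i$. Thus $|n_k(\hat t)-i|\le\frac14$, and different $i$ give different times $\hat t$ of depth $k$.

(iii) If $a$ is attacked at time $t$, then $n_k(t)\ge1$ and $\pi_a(t)>\frac1{2K}$. By (3.4) and (3.5),

$$|\pi_a(t)-\pi_a(\hat t)|\le2qK^2/B=\tfrac1{4K}.$$

Hence $\pi_a(\hat t)>0$. Apply (3.2) at the $q_k$ times of depth $k$. □

A *test set* $I$ is a set of coordinates from one block. Give $\alpha_a$ the weight $\theta$, give $\alpha'_a$ the weight $\beta$, and give $\gamma_i$ the weight $8\sigma$. Let $\vartheta_I$ be the vector of these weights on $I$, extended by zero. Let $z_I$ be $z$ with the coordinates outside $I$ replaced by zero.

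In the space $E=\mathbb R^2\oplus V$, with first unit vector $e$, define

$$u(v)=\big(1-\langle\vartheta_I,z\rangle,\ \Gamma v_0,\ z_I\big)=e+\Phi_Iv,\qquad F(v)=\Phi_IG(v).$$

The map $\Phi_I$ is linear, the affine map $u$ never vanishes, and

$$\Gamma\le\|\Phi_I\|\le\Gamma+(1+\|\vartheta_I\|)\nu^{-K}.\tag{3.6}$$

We call $I$ *good* for a zero-respecting sequence if, in its block,

- $(G_1)$ $I$ contains every chain coordinate in $U$, and exactly one of $\alpha_a,\alpha'_a$ for every active address $a$;
- $(G_2)$ $\alpha'_a\notin I$ whenever $a$ is attacked;
- $(G_3)$ $\|\vartheta_{I\cap U}\|\le\frac1{20}$.

**Lemma 3.3.** *If $I$ is good, then at every point $v=v(t)$ of the sequence,*

$$\|u\|\ge0.99,\qquad\|F\|\le3\|u\|,\qquad\langle F,u\rangle\ge\tfrac\lambda2\|u\|^2+\lambda.$$

*Proof.* Write $z,N,\vartheta$ for $z_I,N(z)_I,\vartheta_{I\cap U}$. Since $z$ and $N$ are supported on $U$, the first entry of $u$ is $\zeta=1-\langle\vartheta,z\rangle$. With $f=mz-N$,

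$$F=\big(-\langle\vartheta,f\rangle,\ \Gamma\lambda(v_0-1),\ f\big).$$

The identity $1=\zeta+\langle\vartheta,z\rangle$ gives the first claim. The terms $\omega_a\sigma$ and $\omega_a$ contribute a vector of norm at most $1$ to $N$. The remaining contribution to each coordinate is at most twice its weight. Hence $\|N\|\le1.1$, and the second claim follows from $\Gamma\lambda\le\frac18$.

Put $X=\langle z-N,z-\zeta\vartheta\rangle$. Using $t(t-c)\ge\frac12(t^2-c^2)$, we obtain

$$\langle F,u\rangle=X+\lambda\big[\|z\|^2+\zeta(\zeta-1)+\Gamma^2v_0(v_0-1)\big]\ge X+\tfrac\lambda2\|u\|^2-\lambda\Gamma^2.$$

By (3.1), it suffices to prove $X\ge\beta/4$. If $\|z\|>10$, then $\|N\|\le0.11\|z\|$ and $\|\zeta\vartheta\|\le0.01\|z\|$, so $X\ge1$. Assume therefore that $\|z\|\le10$. Then $\zeta\in[\frac12,\frac32]$.

*Address coordinates.* A coordinate $\alpha=\alpha_a\in I\cap U$ contributes

$$(1-\omega_a)(\alpha-[\alpha]_{2\theta})(\alpha-\zeta\theta)+\omega_a(\alpha-\sigma)(\alpha-\zeta\theta).$$

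The first term can be negative only when $0<\alpha<\zeta\theta$, and then it is at least $-2\tau$. For the second,

$$(\alpha-\sigma)(\alpha-\zeta\theta)\ge\tfrac\beta2+\alpha^2-\tfrac52\sigma\alpha_+\ge\tfrac\beta2-\tfrac52\sigma[\alpha]_{3\sigma}-\tfrac52\tau.$$

For $\alpha'_a\in I\cap U$, replace $(\sigma,\theta)$ by $(1,\beta)$. By $(G_2)$, the second term is then at least $\omega_a(\frac\beta2-\frac52\tau)$. The block has at most $qK$ active addresses. By $(G_1)$, the address coordinates together contribute at least

$$\tfrac\beta2-\tfrac52\sigma b-\tfrac52\tau-2qK\tau.\tag{3.7}$$

*Chain coordinates.* Put $c=8\zeta\sigma\in[4\sigma,12\sigma]$, and let $\mathbf c=(c,\dots,c)\in\mathbb R^q$. As $\gamma$ and $N_\gamma$ vanish outside $U$, the chain contributes

$$\langle\gamma-N_\gamma,\gamma-\mathbf c\rangle\ge\tfrac12\big(\|\gamma-\mathbf c\|^2-\|N_\gamma-\mathbf c\|^2\big).$$

At most one chain coordinate of the block is revealed at each step, so $p_q=0$. Thus $N_\gamma$ is a rearrangement of $(p_1,\dots,p_{q-1},b)$, and

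$$\|N_\gamma-\mathbf c\|^2=\|p-\mathbf c\|^2-2cb+b^2.$$

The vector $\mathbf c$ lies in the set onto which we projected. Also $|[\gamma_i]_{16\sigma}-c|\le\min\{|\gamma_i-c|+\tau,16\}$. Therefore $\|p-\mathbf c\|^2\le\|\gamma-\mathbf c\|^2+32q\tau$. Since $b\le3\sigma$, the chain contributes at least

$$cb-\tfrac12b^2-16q\tau\ge\tfrac52\sigma b-16q\tau.$$

Adding (3.7) gives $X\ge\frac\beta2-21qK\tau\ge\frac\beta4$. □

## 4. Computational Lower Bounds

In this section $\mathscr H$ is infinite-dimensional and $Q=\mathscr H$. We extend $G$ so that two runs, started a distance $h$ apart, stay near two different affine subspaces. Put

$$Z=V\oplus E,\qquad\eta=10^{-4}\lambda,\qquad y_0=(0,-he),\qquad Y_I=\{(v,-hu(v)):v\in V\},\qquad Y_I^0=Y_I-y_0.$$

Call $v$ *regular* for $I$ if $\|u\|\ge\frac12$, $\|F\|\le5\|u\|$ and $\langle F,u\rangle\ge\frac\lambda2\|u\|^2$ at $v$.

**Lemma 4.1.** *There is an absolute constant $c_1\in(0,1)$ with the following property. If $0<h\le c_1\lambda/\|\Phi_I\|$, then there are $G_I\in\mathcal M(0.4\lambda,57)$ on $Z$ and $\varepsilon_I>0$ such that:*

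(a) *$G_I(v,s)=(G(v),ms)$ if $v$ is regular and $\|s\|\le\varepsilon_I$;*

(b) *$G_I(Y_I)\subset Y_I^0$, and $G_I(y)=G_I(P_{Y_I}y)+m(y-P_{Y_I}y)$ if $\operatorname{dist}(y,Y_I)\le\varepsilon_I$;*

(c) *$\|G_I(e_0,0)\|\le10^{-3}\lambda$.*

*Proof.* For $v\in V$ put $\varrho=\max\{\|u\|,\frac12\}$, $\hat u=u/\varrho$ and $\hat F=P_5(F/\varrho)$. On $E$ define

$$M_vw=\langle\hat u,w\rangle\hat F-\langle\hat F,w\rangle\hat u+\max\{\langle\hat F,\hat u\rangle,\lambda/2\}\,w,$$

$$H_v(w)=M_vP_{4\varrho}w+40(w-P_{2\varrho}w).$$

Then $M_v\in\mathcal M(\lambda/2,15)$. The mapping $w-P_{2\varrho}w$ is monotone and nonexpansive, and its derivative is at least half the identity where $\|w\|>4\varrho$. Hence $H_v\in\mathcal M(\lambda/2,55)$. We have $H_v(0)=0$, and $H_v(u)=F$ if $v$ is regular.

The quantities $\hat u,\hat F,M_v$ have local Lipschitz constants $O(1/\varrho)$ as functions of $(u,F)$, while $\|P_{4\varrho}w\|\le4\varrho$. So $H_v(w)$ is Lipschitz in $(u,F,w)$ with an absolute constant.

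Glue $w\mapsto H_v(u)+m(w-u)$ into $H_v$ around the point $u$, using Lemma 2.2 with $M=57$. Choose the radius $r$, independently of $v$, so that $re^{1/\eta}<\inf_v\|u(v)\|$. This infimum is positive because $u$ is affine and never vanishes.

The result $\tilde H_v$ lies in $\mathcal M(0.49\lambda,56)$ and satisfies $\tilde H_v(0)=0$. It is still Lipschitz in $(u,F,w)$ with an absolute constant. Indeed, the cutoff has slope at most $\eta/\|w-u\|$ and multiplies a vector of norm at most $57\|w-u\|$. Define

$$\hat G(v,s)=\Big(G(v),\ h\big[\tilde H_v(s/h+u(v))-F(v)\big]\Big).$$

The second component is $O(h\|\Phi_I\|)$-Lipschitz in $v$, and it has norm $O(h\|\Phi_I\|)$ at $(e_0,0)$. So for small $c_1$, we have $\hat G\in\mathcal M(0.48\lambda,56.5)$ and $\hat G$ satisfies (c). It satisfies (a) for $\|s\|\le hr$. On $Y_I$ it equals $(G(v),-h\Phi_IG(v))\in Y_I^0$.

The mapping $y\mapsto\hat G(P_{Y_I}y)+m(y-P_{Y_I}y)$ is an orthogonal sum of the restriction of $\hat G$ to $Y_I$ and $m$ times the identity. It therefore lies in the same class, and it agrees with $\hat G$ on $Y_I$. Glue it into $\hat G$ around $Y_I$, with $M=113$. Use a radius so small that nothing changes near $V\times\{0\}$, which has positive distance from $Y_I$. This gives $G_I$. □

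The next lemma passes from zero-respecting sequences to arbitrary schemes.

**Lemma 4.2.** *Let $\mathcal I$ be a finite family of test sets, and let $0<h\le c_1\lambda/\max_{I\in\mathcal I}\|\Phi_I\|$. Fix a scheme with $q$ evaluations. There are random points $x,x'$ and random mappings $A_I\in\mathcal M(\lambda/4,60)$ on $\mathscr H$, jointly independent of the seed, whose zeros $x_I^*$ satisfy*

$$\|x-x'\|=h,\qquad\|x-x_I^*\|\le1.01.$$

*There is also a random zero-respecting sequence, not depending on $I$, such that with probability at least $0.99$ the following holds for all $I\in\mathcal I$. If $I$ is good and $\|T_I(x)-x_I^*\|\le0.89$, then*

$$\|T_I(x)-T_I(x')\|\ge\Gamma h/40.$$

*Here $T_I$ is the output of the scheme on $A_I$.*

*Proof.* Embed $Z$ in $\mathscr H$, and extend each $G_I$ by $m$ times the identity on $Z^\perp$. Put $\varepsilon_0=\min\{h/100,\min_I\varepsilon_I\}$. Choose an integer $J\ge2000|\mathcal I|2^q(q+1)$, and choose $R\ge20$ with $R^2\ge2e^{1/\eta}$ and $4h/R\le\varepsilon_0/2$.

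*Step 1: the far field.* Let $f_1,\dots,f_{J+2}$ be orthonormal and orthogonal to $Z$, and let $Z'$ be the span of these vectors and $Z$. Put $o_0=0$ and $o_i=R^if_i$. Let $\rho_i(y)$ be the piecewise linear function of $\|y-o_i\|$ that is $0$ up to $2R^i$ and $1$ from $R^{i+1}/2$ on. Define

$$G_\infty(y)=m\Big(y-\sum_{i=1}^{J+2}\rho_i(y)(o_i-o_{i-1})\Big).$$

The function $\rho_i$ is $0$ for $\|y\|\le R^i$ and $1$ for $\|y\|\ge R^{i+1}$. So the sum is $4/(R-4)$-Lipschitz, and $G_\infty\in\mathcal M(3/4,2)$. For $\|y\|\ge R^{j+1}$, the sum is an affine combination of the points $o_i$, $i\ge j$. Its coefficients depend only on the distances from $y$ to those points.

For $2\le j\le J+1$, glue $G_I$ into $G_\infty$ around $0$, with $r=2R^{j-1}$ and $M=60$. The result $G_{I,j}$ lies in $\mathcal M(\lambda/4,60)$. It equals $G_I$ for $\|y\|\le2R^{j-1}$ and $G_\infty$ for $\|y\|\ge R^{j+1}$. By Lemma 4.1(c), its zero is within $0.01$ of $(e_0,0)$.

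*Step 2: the random instance.* Take a subspace $\mathbb R^D\supset Z'$, with $D$ chosen below. Independently choose:

- a Haar-distributed orthogonal map $O$ of $\mathbb R^D$, extended by the identity;
- a centered Gaussian vector $x\in\mathbb R^D$ with covariance $10^6$ times the identity;
- a uniform index $j\in\{2,\dots,J+1\}$.

Writing $\bar y=O^\top(y-x)$, put

$$A_I(y)=O\,G_{I,j}(\bar y),\qquad x'=x+Oy_0.$$

Call a query or output *near* if it is within $R^{j-1}$ of the starting point of its run. Call it *far* if that distance is at least $2R^{j+1}$. Near queries are answered through $G_I$, and far ones through $G_\infty$.

Fix $(\xi,O,x)$. Consider all runs from $x$ or $x'$, for all $I$, in which each query is answered through either $G_I$ or $G_\infty$. These runs do not depend on $j$, and they contain at most $2|\mathcal I|2^q(q+1)$ points. Each point is neither near nor far for at most three values of $j$. Hence, with probability at least $0.997$, all these points are near or far. By induction, the actual runs are then among those listed.

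*Step 3: the run from $x$.* By Lemma 3.3 and uniform continuity on bounded sets, there is a positive $\varepsilon_1\le\min\{\varepsilon_0/2,\nu^K\tau/2\}$ with the following property. If $\|v(t)\|\le R^J$ in a zero-respecting sequence for which $I\in\mathcal I$ is good, then all points within $\varepsilon_1$ of $v(t)$ are regular for $I$.

Define an auxiliary run from $x$, not involving $I$.

- If $y^t$ is near, let $v(t)$ consist of the coordinates of $\bar y^t$ in $U_t$, and answer $m(y^t-x)-O\tilde N(v(t))$.
- Otherwise put $v(t)=0$, and answer by the formula of Step 1 in terms of $Oo_i$, $i\ge j$. Use an arbitrary fixed answer if $y^t$ is not far.

The sequence $v(1),\dots,v(q)$ is zero-respecting.

The set $U_t$ and the point $y^t$ are determined by $\xi,x,j$, the vectors $Of_i$, and the columns of $O$ indexed by $U_t$. Given these data, each other column indexed by a coordinate of $Z$ is uniform on a sphere of a subspace of dimension at least $D-\dim Z'$. If $y^t$ is near, the corresponding coordinate of $\bar y^t$ therefore has conditional second moment at most $R^{2J}/(D-\dim Z')$. Take $D$ large. With probability at least $0.997$, at every near point, including a near output, these coordinates form a vector of norm at most $\varepsilon_1$.

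Suppose this event and that of Step 2 occur, and let $I$ be good. By Lemmas 3.1 and 4.1(a), the auxiliary answers are the true answers of $A_I$. So the two runs coincide. In particular, if $T_I(x)$ is near, the $E$-component of $\overline{T_I(x)}$ has norm at most $\varepsilon_0$.

*Step 4: the run from $x'$.* Fix $I$, and put $Y^*=Y_I^0+\operatorname{span}\{o_i-y_0:i\ge j\}$. Define an auxiliary run from $x'$ in which near queries are answered by the formula of Lemma 4.1(b), extended by $m$ times the identity on $Z^\perp$. Treat other queries as in Step 3, noting that $x+Oo_i=x'+O(o_i-y_0)$. This run depends only on $\xi,x',j$ and the restriction of $O$ to $Y^*$.

The joint law of $(x',O)$ is within total variation distance $0.001$ of the law of $(x,O)$, under which the two entries are independent. So the second-moment argument of Step 3 applies again. For large $D$, with probability at least $0.996$, every near point $y$ of these runs, for all $I$, satisfies

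$$P_{Z'}(\bar y-y_0)=y''+\sum_{i\ge j}t_i(o_i-y_0)+w,\qquad y''\in Y_I^0,\quad\|w\|\le\varepsilon_1.$$

Taking inner products with $f_i$ gives $|t_i|\le2R^{j-1-i}$, so $\sum|t_i|\le4/R$. Projecting onto $Z$, we find

$$\operatorname{dist}(P_Z\bar y,Y_I)\le4h/R+\varepsilon_1\le\varepsilon_0.\tag{4.1}$$

By Lemma 4.1(b), on the event of Step 2 the auxiliary run is again the actual run.

*Step 5: comparison.* Let all three events occur, let $I$ be good, and let $\|T_I(x)-x_I^*\|\le0.89$. Then $T_I(x)$ is near, and the coordinate $v_0$ of $\overline{T_I(x)}$ is at least $0.1$.

If $T_I(x')$ is far, the two outputs differ by at least $1\ge\Gamma h$. Otherwise consider the functional $\ell(v,s)=s_2+\Gamma hv_0$ on $Z$, where $s_2$ is the second coordinate of $s\in E$. It vanishes on $Y_I$ and has norm at most $2$. By Step 3 and (4.1),

$$2\|T_I(x)-T_I(x')\|\ge\Gamma h/10-3\varepsilon_0\ge\Gamma h/20.\qquad\square$$

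**Theorem 4.1.** *For every $\Lambda\ge\frac12$ there are $c,C>0$, depending only on $\Lambda$, with the following property. Let $\mathscr H$ be infinite-dimensional, $Q=\mathscr H$, $\kappa\ge C$ and $0\le\delta\le\kappa^{-C}$. Suppose that a scheme with $q$ evaluations is $(\Lambda,\delta)$-stable.*

(i) *If the scheme is deterministic, then*

$$q\ge c\,\kappa\min\Big\{\kappa,\frac{\log(1/\delta)}{\log\kappa}\Big\}.$$

(ii) *In all cases,*

$$q\ge c\,\kappa\min\Big\{\kappa,\sqrt{\frac{\log(1/\delta)}{\log\kappa}}\Big\}.$$

*Proof.* After multiplying $A$ by $60/L$, the class is $\mathcal M(\lambda/4,60)$ with $\lambda=240/\kappa$. Put $\Gamma=200(\Lambda+2)$ and $\beta=8\Gamma^2\lambda$. For large $C$ we have $1/\kappa\le\beta\le1$.

A scheme with no evaluation cannot satisfy $(S_1)$. The conclusions hold if $q>\beta^{-2}$. So assume $1\le q\le\beta^{-2}$, and let $1\le K\le\beta^{-2}$. Then $B$, $W$ and $1/\nu$ are bounded by a fixed power of $\kappa$.

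We use one of two settings.

- For (i), take the graded version with $\sigma=\theta=\sqrt\beta$. Let $\mathcal I$ consist of all test sets with $\|\vartheta_I\|\le\frac1{20}$.
- For (ii), take the flat version with $\sigma^2=\beta\sqrt K$ and $\theta^2=\beta/\sqrt K$. Let $\mathcal I$ contain one set for each block, made up of all its coordinates $\alpha_a$ and $\gamma_i$. Each such set has at most $q+((q+1)B+1)^K$ elements.

By (3.6), in both settings Lemma 4.2 applies with $h=\kappa^{-C_2K}$, where $C_2$ is an absolute constant. Choose

$$K=\min\Big\{\lfloor\beta^{-2}\rfloor,\ \Big\lfloor\frac{\log(1/\delta)}{C_2\log\kappa}\Big\rfloor\Big\}.$$

Then $K\ge1$ when $C\ge C_2$, and $\delta\le h$. By $(S_2)$, for every realization of the instance, the expectation over the seed satisfies

$$\mathbb E\|T_I(x)-T_I(x')\|\le(\Lambda+1.01)h<\Gamma h/200.\tag{4.2}$$

(i) Fix a realization for which the conclusion of Lemma 4.2 holds. By Lemma 3.2, some level $k$ has $q_k\le q/K$. In each block of this level, form a test set $I$ from:

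- the chain coordinates in $U$;
- the coordinates $\alpha_a$ of the attacked addresses;
- the coordinates $\alpha'_a$ of the other active addresses.

These sets satisfy $(G_1)$ and $(G_2)$. By Lemma 3.2, the average of $\|\vartheta_I\|^2$ over the $K$ blocks is at most

$$64\beta q_k+2\beta q_k+2\beta^2q\le66\beta q/K+2\beta^2q.$$

If the right side were at most $1/400$, one of these sets would be good and would belong to $\mathcal I$. By $(S_1)$, $\|T_I(x)-x_I^*\|\le0.505$, so Lemma 4.2 would contradict (4.2). Hence $q\ge c'\min\{K/\beta,\beta^{-2}\}$ for an absolute $c'>0$. This proves (i).

(ii) Choose $I\in\mathcal I$ uniformly and independently of everything else. It satisfies $(G_1)$ and $(G_2)$. By Lemma 3.2,

$$\mathbb E\|\vartheta_{I\cap U}\|^2\le64\sigma^2q/K+2\theta^2q=66\beta q/\sqrt K.$$

Suppose that the right side is at most $1/2000$. By Markov's inequality, $I$ is good with probability at least $0.8$. By $(S_1)$, the event $\|T_I(x)-x_I^*\|>0.89$ has probability below $0.57$. Lemma 4.2 then gives $\|T_I(x)-T_I(x')\|\ge\Gamma h/40$ with probability at least $0.2$, contradicting (4.2). Hence $q\ge c'\sqrt K/\beta$, which proves (ii). □

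**Remark 4.1.** For $\delta>0$ we may take $h=\delta$ in this proof. Thus $(S_2)$ is needed only for starting points exactly $\delta$ apart, at distance about $1$ from the solution. This is the setting of an inexact initialization studied in [1, 15].

**Corollary 4.1.** *Let $\mathscr H$ be infinite-dimensional and $\Lambda\ge\frac12$. There are $c,C>0$, depending only on $\Lambda$, with the following property for $0<\varepsilon\le1/C$ and $0\le\delta\le\varepsilon^C$. Suppose that a deterministic scheme satisfies $(S_2)$ and*

$$\|A(T(x))\|\le\varepsilon L\|x-x^*\|$$

*for all $x$ and all monotone $L$-Lipschitz mappings $A$ with a unique zero $x^*$. Then it uses at least*

$$\frac c\varepsilon\min\Big\{\frac1\varepsilon,\ \frac{\log(1/\delta)}{\log(1/\varepsilon)}\Big\}$$

*evaluations.*

*Proof.* On $\mathcal M(2\varepsilon L,L)$ the scheme satisfies $(S_1)$. Apply Theorem 4.1(i) with $\kappa=1/(2\varepsilon)$. □

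We close with the limits of these results. The deterministic bounds differ by a factor $\log\kappa$, so they do not decide whether a resolution $\delta=\kappa^{-O(1)}$ is attainable with $O(\kappa)$ evaluations. For randomized schemes, a gap remains between $\sqrt{\log(1/\delta)}$ and $\log(1/\delta)$. The hard mappings are general monotone mappings in a very large dimension, so Theorem 4.1 makes no claim about convex minimization or saddle-point problems. Theorem 2.2 shows that a large dimension is necessary for the randomized bound.
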